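# The Price of Thresholding a Verifier in Conditional Conformal Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal sampling draws $M$ answers from a language model and keeps a subset that contains a correct one with probability $1-\alpha$. Conditional Factuality Control (CFC), due to Ye, Pan and Li, keeps the answers whose verifier score is below a prompt-dependent threshold. Its efficiency benchmark is the oracle threshold. We ask how efficient that oracle is, compared with the best rule that sees the same verifier scores and has the same coverage at the same prompt. For monotone verifiers, the worst-case ratio of expected set sizes is exactly $M/(1+\alpha(M-1))$, which tends to $1/\alpha$. No fixed rescoring of the batch improves on this limit, even with an oracle threshold. Unlabeled data change the answer. We give an explicit score that uses only the distribution of verifier outputs and is within a factor $\exp(O(\log^{1/3}(1/\alpha)))$ of the optimum at level $\alpha/2$, for every $M$. We prove that the exponent $1/3$ is optimal, and we give a finite-sample certificate for both coverage and size.

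## 1 Introduction

A common way to make a large language model (LLM) reliable is to sample several answers, score them with a verifier, and return a shortlist. Conformal prediction calibrates the shortlist so that it contains a correct answer with a prescribed probability [3, 4, 5]. Someone must then inspect the shortlist, so its size matters.

Ye, Pan and Li [1] let the acceptance threshold depend on the prompt, using the quantile regression of Gibbs, Cherian and Candès [2]. Under shape assumptions, they show that the oracle conditional threshold gives smaller sets than a global threshold, and that a consistent CFC inherits this advantage. That analysis compares one threshold rule with another. It leaves open how far the oracle is from the smallest valid sets.

*Motivation.* Even at one fixed prompt, some batches are lucky and others are not. A threshold keeps many answers from a lucky batch, where one may suffice, and fewer from an unlucky batch, where more are needed. The experiments in [1] already react to the batch, by using its mean verifier loss as a feature and by truncating the accepted set. We determine how much such adaptation can save, and what must be known to obtain the saving.

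Our contributions are as follows (see Table 1).

- We find the **exact worst-case inefficiency** of oracle CFC for every $M$ and $\alpha$ (Theorem 4.2).
- We prove that **no fixed score does better** as $M\to\infty$ (Theorem 4.3). This covers ranks, gaps to the best answer, softmax weights, and every other function of the batch.
- We construct a label-free **deficit score** whose loss is smaller than every power of $1/\alpha$, and prove a matching lower bound (Theorems 4.4 and 4.5).
- We show that CFC with this score keeps the guarantee at **finite sample sizes** that do not depend on $M$ (Theorem 4.6).

| The score may use | Ratio to the optimum at $\alpha$ | Ratio to the optimum at $\alpha/2$ |
|---|---|---|
| the batch only | $1/\alpha$ | $\Theta(1/\alpha)$ |
| the batch and the law of verifier scores | order not determined | $\exp(\Theta(\log^{1/3}(1/\alpha)))$ |
| the batch and the verifier's precision curve | $1$ | at most $1$ |

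*Table 1. The best achievable size ratio at coverage $1-\alpha$, in the worst case over budgets and monotone verifiers. Every score is given its oracle threshold.*

## 2 Related Work

**Conformal sampling.** Sets containing at least one acceptable output were studied in [3, 4], and methods for pruning them in [5, 6]. Recent theory treats the labeling cost of calibration [7], the allocation of samples across inputs with continuous responses [8], and search when correctness can be queried at test time [9]. Sarkar and Baichoo [10] quantify the value of known score percentiles for auditing test-time scaling curves. The closest analysis of set size is [1]. We know of no earlier worst-case comparison between a thresholded score and all selection rules.

**Optimal prediction sets.** With a single true label, the smallest sets threshold its conditional probability, by the Neyman–Pearson lemma [11, 13]. Kiyani, Pappas and Hassani [12] add conditional constraints. Proposition 4.1 is this standard argument applied to the first correct candidate, whose probability is familiar from cascade models in retrieval [14]. We use it only to identify the benchmark.

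**Techniques.** Reducing an algorithm to order comparisons by Ramsey's theorem is a known device [15], used for prophet inequalities in [16]. Our reduction to one coordinate resembles lexicographic Ramsey theorems [17]. The deficit statistic is a penalized likelihood ratio for a monotone intensity, related to [18, 19]. Its exponential moment is a Shtarkov integral [20], and cube-root regret is known for monotone distributions [21]. We bound the moment through the faces of a concave majorant, as in [22, 23]. The idea that one likelihood ratio test can compete with all simple tests goes back to Hoeffding [24]. Here we need a nonasymptotic comparison whose cost does not grow with $M$.

## 3 Preliminaries

### 3.1 Conformal Sampling at One Prompt

Fix a prompt. Sampling produces i.i.d. pairs $(V_j,A_j)$, $j=1,\dots,M$. Here $V_j\in[0,1]$ is the verifier score, smaller being better, and $A_j\in\{0,1\}$ indicates correctness. An *instance* consists of the distribution function $G$ of $V_j$ and the *precision curve*
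$$\eta(v)=\mathbb P(A_j=1\mid V_j=v).$$

**Assumption.** Throughout, $\eta$ is nonincreasing: a better score never makes an answer less likely to be correct.

A *rule* $C$ selects a subset of $\{1,\dots,M\}$ using the batch $(V_1,\dots,V_M)$ and independent randomness. As in [1], we count candidates with multiplicity. Put
$$\operatorname{size}(C)=\mathbb E|C|,\qquad \operatorname{miss}(C)=\mathbb P(A_j=0\text{ for all }j\in C).$$
A level $\alpha$ is *feasible* if the full batch has miss at most $\alpha$. For a feasible level, define
$$\mathrm{OPT}(\alpha)=\inf\{\operatorname{size}(C):\operatorname{miss}(C)\le\alpha\}.$$

We often work on the percentile scale. With independent $\xi_j\sim\mathrm{Unif}[0,1]$, let
$$U_j=M\big[G(V_j-)+\xi_j\,(G(V_j)-G(V_j-))\big].$$
The $U_j$ are i.i.d. uniform on $[0,M]$. They order the batch by verifier score, with ties broken at random. We also write $\eta(u)$ for the precision on this scale. A *prefix* is an initial segment of this order.

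### 3.2 From Thresholds to Scores

A *score* $\sigma$ assigns a real number $\sigma_j$ to each candidate. It may use the whole batch and independent randomness. Its *chain* consists of the rules $C_{\lambda,\zeta}$, for $\lambda\in[-\infty,\infty]$ and $\zeta\in[0,1]$. This rule keeps $j$ if $\sigma_j<\lambda$, or if $\sigma_j=\lambda$ and a fresh uniform variable attached to $j$ is at most $\zeta$. We write $C_\lambda=C_{\lambda,1}$.

The chain is nested in the lexicographic order of $(\lambda,\zeta)$. Along it, size and miss take all intermediate values. Define
$$\mathrm{CFC}_\sigma(\alpha)=\inf\{\operatorname{size}(C_{\lambda,\zeta}):\operatorname{miss}(C_{\lambda,\zeta})\le\alpha\}.$$
This is the size obtained with the true $(1-\alpha)$-quantile of the success score $\min\{\sigma_j:A_j=1\}$, where $\min\emptyset=\infty$. For $\sigma_j=V_j$ it is the oracle benchmark of [1], which we denote by $\mathrm{CFC}_V(\alpha)$.

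A score is *fixed* if it may depend on $M$ and $\alpha$ but not on the instance. It is *label-free* if it may also depend on $G$. In both cases the threshold is chosen with full knowledge of the instance.

## 4 Method

We define two scores and then analyze their efficiency. Appendix A collects background facts, and Appendix B contains all proofs.

### 4.1 Two Batch-Aware Scores

If $\eta$ is known, we can compute the probability that $j$ is the first correct candidate:
$$\ell_j=\eta(U_j)\prod_{i:\,U_i<U_j}(1-\eta(U_i)).$$
This needs only the precisions and their order, so it does not require $G$.

**Proposition 4.1 (The benchmark).** *At every feasible level, a prefix rule in the chain of $-\ell$ attains $\mathrm{OPT}(\alpha)$.*

Now suppose that only $G$ is known. For $\nu\in(0,1)$ and a finite list $\mathbf u$ in $[0,M]$, define the *deficit*
$$D_\nu(\mathbf u)=\sup_g\Big\{\sum_i\log(1-g(u_i))+(1-\nu)\int_0^M g\Big\},\tag{4.1}$$
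where $g:[0,M]\to[0,1]$ ranges over nonincreasing functions. The deficit is nonnegative, and adding a point cannot increase it. Up to the penalty $\nu\int g$, the objective is the log-likelihood ratio of Poisson intensity $1-g$ against intensity $1$. It is large when the batch has unusually few good scores.

The *deficit score* is
$$\sigma^D_j=U_j\,e^{-D_\nu(U_1,\dots,U_M)}.\tag{4.2}$$
It accepts $j$ when $\log U_j\le\log\lambda+D_\nu$. This is a CFC threshold with one batch feature, whose coefficient is fixed at one.

> **Algorithm 1: The deficit score**
>
> 1. Sort the percentiles $U_{(1)}\le\dots\le U_{(M)}$ and put $U_{(M+1)}=M$.
> 2. Form the spacings $U_{(i+1)}-U_{(i)}$, $i=1,\dots,M$. Pool adjacent violators until the block means are strictly decreasing.
> 3. For each block, with length $k$ and sum $x$, put $y=\max\{1,(1-\nu)x/k\}$.
> 4. Set $D=(1-\nu)U_{(1)}+\sum_{\text{blocks}}k(y-1-\log y)$ and return $U_je^{-D}$.

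After sorting, the algorithm takes $O(M)$ operations. Appendix A.2 shows that it computes (4.1).

### 4.2 Efficiency Analysis: Fixed Scores

**Theorem 4.2 (Exact price of oracle CFC).** *For every $M\ge1$ and $\alpha\in(0,1)$,*
$$\sup\frac{\mathrm{CFC}_V(\alpha)}{\mathrm{OPT}(\alpha)}=\frac{M}{1+\alpha(M-1)},$$
*where the supremum is over instances for which $\alpha$ is feasible.*

The upper bound holds at each prompt, so it also holds after averaging over prompts. It limits what any batch feature or truncation can save at equal prompt-conditional coverage.

The loss cannot be removed by a better normalization of the verifier scores.

**Theorem 4.3 (No fixed score does better).** *Let $0<\alpha'\le\alpha<b<1$ and*
$$\rho<\frac{\log(b/\alpha)}{b\log(b/\alpha')}.$$
*For all sufficiently large $M$, every fixed score $\sigma$ has an instance on which $\alpha'$ is feasible and $\mathrm{CFC}_\sigma(\alpha)\ge\rho\,\mathrm{OPT}(\alpha')$.*

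Taking $\alpha'=\alpha$ and $b\downarrow\alpha$ gives every $\rho<1/\alpha$. Thus the raw verifier score is asymptotically minimax among fixed scores, including the constant. For $\alpha<1/2$, taking $\alpha'=\alpha/2$ and $b=2\alpha$ gives every $\rho<1/(4\alpha)$. The gap therefore persists against a competitor that must miss half as often.

The theorem concerns scores with one calibrated parameter per prompt. Fitting further coefficients of batch features from labels falls outside it.

### 4.3 Efficiency Analysis: Label-Free Scores

**Theorem 4.4 (One score for all monotone verifiers).** *Let $\alpha,\varepsilon\in(0,1/2]$, and put*
$$\Lambda=\log\frac4{\varepsilon\alpha},\qquad \nu=\Lambda^{-2/3},\qquad \Gamma=8\Big(60\Lambda+\frac4\varepsilon\Big)\Lambda^{2/3}e^{(1+\sqrt{2\pi})\Lambda^{1/3}}.$$
*For every $s\ge1/2$ there is a threshold $\lambda=\lambda(s,\alpha,\varepsilon)$ for the deficit score with the following property. For every $M$, every instance, and every rule $C$ of size at most $s$,*
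$$\operatorname{size}(C_\lambda)\le\Gamma s,\qquad \operatorname{miss}(C_\lambda)\le\frac{\operatorname{miss}(C)}{1-\varepsilon/2}+\frac{\varepsilon\alpha}4.$$
*In particular, whenever $(1-\varepsilon)\alpha$ is feasible,*
$$\mathrm{CFC}_{\sigma^D}(\alpha)\le\Gamma\,\mathrm{OPT}((1-\varepsilon)\alpha).$$

Write $L=\log(1/\alpha)$. Then $\Gamma=\exp(O(L^{1/3}))$ for fixed $\varepsilon$, and even for $\varepsilon=e^{-L^{1/3}}$. The next result shows that this order is necessary, even against a competitor held to a much stricter level.

**Theorem 4.5 (The exponent $1/3$ is optimal).** *There is an absolute constant $c>0$ such that the following holds for all sufficiently small $\alpha$ and all $M\ge M_0(\alpha)$. For every continuous $G$ and every label-free score $\sigma$, there is a nonincreasing $\eta$ for which the level $\alpha e^{-cL^{1/3}}$ is feasible and*
$$\mathrm{CFC}_\sigma(\alpha)\ge e^{cL^{1/3}}\,\mathrm{OPT}\big(\alpha e^{-cL^{1/3}}\big).$$

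### 4.4 A High-Probability Certificate

We now estimate both $G$ and the threshold. With indicators of disjoint groups as features, CFC computes a conformal quantile within each group [2], so it suffices to treat one group.

**Assumptions.** (1) Prompts in the group are i.i.d. (2) They share the score law $G$, while their nonincreasing precision curves may differ arbitrarily. (3) Some rule, the same for all prompts in the group, has size $s$ and group-average miss at most $\alpha/2$.

Take $n$ unlabeled batches. Let $\widehat U_j$ be $1/n$ times the number of their scores that precede $V_j$, with ties broken at random. Run Algorithm 1 on the $\widehat U_j$, with $\Lambda=\log(8/\alpha)$ and $\nu=\Lambda^{-2/3}$. From $N$ further labeled batches, take the $\lceil(1-0.9\alpha)(N+1)\rceil$-th smallest success score as the threshold.

**Theorem 4.6 (Coverage and size from finite data).** *There is an absolute constant $c_0$ such that the following holds. Let $\alpha\in(0,1/2]$ and $\delta\in(0,1)$, and suppose that*
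$$n\ge c_0\Lambda\log(2/\delta),\qquad N\ge c_0\alpha^{-1}\log(2/\delta).$$
*With probability at least $1-\delta$ over both samples, the deployed rule has group-average miss at most $\alpha$ and size at most $c_0e^{6\Lambda^{1/3}}s$.*

Changing the score does not affect the usual conformal guarantee for the success score, which needs only exchangeability.

## 5 A Worked Example

Take $M=50$ and $\alpha=0.1$, as in the synthetic study of [1]. Let $\eta=1$ on $[0,a)$ and $\eta=0.02$ elsewhere, with $a=50(1-0.2^{1/50})$. Then 80% of batches contain an answer that is certainly correct.

The optimal rule keeps one answer from those batches. From each remaining batch it keeps 34 or 35 answers, which halves the chance of a miss. The following sizes are calculated from the model.

| Rule at coverage 90% | Expected size |
|---|---|
| Oracle CFC | 34.91 |
| Oracle Top-$K$, randomized | 34.31 |
| Optimal rule (Proposition 4.1) | 7.66 |

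The worst-case factor at these parameters is $8.47$. At the GSM8K settings $(M,\alpha)=(5,0.05)$ and $(20,0.1)$ used in [1], it is $4.17$ and $6.90$.

## 6 Conclusion

An oracle conditional threshold can give sets nearly $1/\alpha$ times larger than necessary, and no fixed score avoids this. Knowing the distribution of verifier outputs reduces the factor to $\exp(\Theta(\log^{1/3}(1/\alpha)))$.

The label-free result has two limitations. It needs a small relative slack in $\alpha$, and we have not determined the order without slack. Its constants are also large: the stated $\Gamma$ falls below $1/\alpha$ only for $\alpha$ around $10^{-10}$ or smaller. It settles the order of growth, but we have not tested the score on LLM data.

## Appendix A. Extended Background

### A.1 Standard Facts

- **Ramsey's theorem.** If the $k$-subsets of an infinite set are colored with finitely many colors, then some infinite subset has all its $k$-subsets of one color.
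- **Neyman–Pearson lemma.** Let $E=\{dQ/dP\ge t\}$ with $t>0$. If $0\le\varphi\le1$ and $\mathbb E_P\varphi\le P(E)$, then $\mathbb E_Q\varphi\le Q(E)$.
- **Cycle lemma** [22]. Call a finite sequence *low* if each initial segment has mean at most the overall mean. Given their sum, $k$ i.i.d. exponential variables form a low sequence with probability $1/k$.
- **Exponential integral** [25, 5.1.20]. For $z>0$, $\int_z^\infty e^{-x}x^{-1}dx\le e^{-z}\log(1+1/z)$.

### A.2 Computing the Deficit

Let $\mathbf u$ have $n$ points, and put $u_{(n+1)}=M$. In (4.1), it suffices to take $g=1$ before $u_{(1)}$ and $g=p_i$ on $[u_{(i)},u_{(i+1)})$. Therefore
$$D_\nu(\mathbf u)=\max_{1=p_0\ge\dots\ge p_{n+1}=0}\Big\{(1-\nu)\sum_{i=1}^{n+1}(p_{i-1}-p_i)u_{(i)}+\sum_{i=1}^n\log(1-p_i)\Big\}.\tag{A.1}$$
With $\Delta_i=u_{(i+1)}-u_{(i)}$, this equals $(1-\nu)u_{(1)}+F_n$, where
$$F_n=\max_{1\ge p_1\ge\dots\ge p_n\ge0}\ \sum_{i=1}^n\big[\log(1-p_i)+(1-\nu)p_i\Delta_i\big].$$

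The faces of the least concave majorant of the partial sums of the $\Delta_i$ are low blocks with strictly decreasing means. These are the blocks of Algorithm 1. On a low block of length $k$ and sum $x$, summation by parts gives $\sum p_i\Delta_i\le(x/k)\sum p_i$. The block thus contributes at most
$$\psi_k(x)=k(y-1-\log y),\qquad y=\max\{1,(1-\nu)x/k\}.$$
Choosing $p_i=1-1/y$ on each block is admissible and attains these bounds. Hence
$$F_n=\sum_{\text{faces}}\psi_k(x).\tag{A.2}$$

## Appendix B. Proofs of the Main Results

We write $h(u)=\int_0^u\eta$ and $z(u)=1-h(u)/M$.

### B.1 Proof of Proposition 4.1

Given the batch and the rule's randomness, the labels are independent with means $\eta(U_j)$. Among sets of $k$ candidates, the prefix is the most likely to contain a correct one. Its probability of doing so is the sum of its $\ell_j$. Thus, for every rule $C$ and $\theta\ge0$,
$$1-\operatorname{miss}(C)\le\theta\operatorname{size}(C)+\mathbb E\sum_j(\ell_j-\theta)_+.\tag{B.1}$$

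Along the order, $\ell_j$ decreases strictly until it reaches zero. For $\theta>0$, each chain member $C_{-\theta,\zeta}$ is therefore a prefix and gives equality in (B.1). It has the least size among rules with no larger miss.

The prefix $C_{0,0}=\{j:\ell_j>0\}$ has the same miss as the full batch. Any rule with that miss must almost surely keep at least as many candidates. Together, these chain members realize every feasible level. ∎

### B.2 Proof of Theorem 4.2

The chain of $V$ consists of the rules $\{j:U_j\le u\}$, with size $u$ and miss $z(u)^M$. So $\mathrm{CFC}_V(\alpha)$ is the least $u^*$ satisfying $h(u^*)=h^*:=M(1-\alpha^{1/M})$. Note that
$$\int_0^{u^*}\eta z^{M-1}=1-\alpha,\qquad z^{M-1}\ge\alpha^{1-1/M}\ \text{ on }[0,u^*].\tag{B.2}$$

Fix $u<u^*$ and put $\theta=\eta(u)$, which is positive by minimality of $u^*$. We have
$$(\ell_j-\theta)_+\le(\eta(U_j)-\theta)_+\prod_{i:\,U_i<U_j}(1-\eta(U_i)).$$
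Given $U_j=v$, the product has mean $z(v)^{M-1}$. Hence
$$\mathbb E\sum_j(\ell_j-\theta)_+\le\int_0^u(\eta-\theta)z^{M-1}\le1-\alpha-\theta\int_0^uz^{M-1}.$$
Substitute into (B.1), divide by $\theta$, and let $u\uparrow u^*$. Splitting $1=\eta+(1-\eta)$ and using (B.2), we obtain
$$\mathrm{OPT}(\alpha)\ge\int_0^{u^*}z^{M-1}\ge1-\alpha+\alpha^{1-1/M}(u^*-h^*).$$
The last expression is affine in $u^*$. It is nonnegative at $0$, by (B.2), and equals $1-\alpha+\alpha M$ at $M$. It is therefore at least $u^*(1-\alpha+\alpha M)/M$. This proves the upper bound.

For sharpness, take $G$ uniform. Let $\eta=1$ on $[0,a)$ and $\eta=p>0$ on $[a,M]$, where $a+p(M-a)=h^*$. Then $u^*=M$. Consider the rule that keeps the best candidate if $U_{(1)}<a$, and keeps everything otherwise. It has miss $\alpha$ and size $1-b+bM$, where $b=(1-a/M)^M$. As $p\downarrow0$, we have $b\to\alpha$. ∎

### B.3 Proof of Theorem 4.3

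We find a set of verifier values on which certain chain members essentially just count the scores below one cut. A single count cannot reliably detect the absence of a few excellent candidates.

**Step 1: Order invariance.** Restrict verifier values to a strictly increasing sequence in $[0,1]$. For a chain member $C$ and an $M$-set $\mathbf v$ of values, let $k_C(\mathbf v)$ be the expected size of $C$ when the batch is $\mathbf v$ in uniformly random order.

Put $m=\lfloor\sqrt M\rfloor$. For each $M$-set $\mathbf w$, choose a chain member $C^{\mathbf w}$ with $k_{C^{\mathbf w}}(\mathbf w)=m$. Define
$$K(\mathbf w,\mathbf v)=\lfloor k_{C^{\mathbf w}}(\mathbf v)\rfloor.$$
Nestedness gives two properties:

- (a) Any two functions $K(\mathbf w,\cdot)$ and $K(\mathbf w',\cdot)$ are pointwise ordered.
- (b) If $C^{\mathbf w}$ precedes or equals $C^{\mathbf v}$, then $K(\mathbf w,\mathbf v)\le m\le K(\mathbf v,\mathbf w)$.

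Color each $2M$-set by the values of $K$ on all its ordered splittings into two $M$-sets. By Ramsey's theorem, pass to an infinite homogeneous subsequence, and relabel it $1,2,\dots$. For disjoint $\mathbf w=\{w_1<\dots<w_M\}$ and $\mathbf v$, we now have
$$K(\mathbf w,\mathbf v)=\Psi(\mathbf n),\qquad n_a=\#\{v\in\mathbf v:v<w_a\},$$
for a function $\Psi$ on *patterns* $0\le n_1\le\dots\le n_M\le M$.

**Step 2: Only one cut matters.** When $\mathbf n$ and $\mathbf n+e_a$ are both patterns, put $\partial_a\Psi(\mathbf n)=\Psi(\mathbf n+e_a)-\Psi(\mathbf n)$. Take $w_c=4Mc$ for all $c$. Let $\mathbf w^a$ replace $w_a$ by $w_a+2$, and let $\mathbf w^{ac}$ make this change at both $a$ and $c$.

For each such $(a,\mathbf n)$, choose a witness $\mathbf v$ with pattern $\mathbf n$ that contains $w_a+1$ and avoids all other points of the form $w_c,w_c+1,w_c+2$. On this witness, moving $w_a$ changes $K$ by $\partial_a\Psi(\mathbf n)$. Moving any other coordinate has no effect. By (a), for each $a$ the nonzero increments $\partial_a\Psi$ all have the same sign.

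Suppose that two coordinates $a\ne c$ have nonzero increments, and take a witness for each. If the signs agree, $K(\mathbf w^a,\cdot)-K(\mathbf w^c,\cdot)$ has opposite signs on the two witnesses. If the signs differ, the same is true of $K(\mathbf w^{ac},\cdot)-K(\mathbf w,\cdot)$. Both cases contradict (a).

So there is a coordinate $a$ outside which all increments vanish. Every pattern is connected to the constant pattern $(n_a,\dots,n_a)$ by unit steps in the other coordinates. It follows that $\Psi(\mathbf n)=\kappa(n_a)$ for a monotone function $\kappa$. By (b), $\min\kappa\le m\le\max\kappa$.

**Step 3: Placing the cut.** Fix $\epsilon>0$ with $\alpha/b+3\epsilon<1$. Put
$$q=1-b^{1/M},\qquad t_0=2\epsilon^{-2}\log^2(1/b)+\log(1/b),$$
and assume $M\ge2t_0$. Then $Mq\le\log(1/b)$ and $q\le1/2$. For $t\in[0,1]$, let
$$T\sim\mathrm{Bin}(M,t),\qquad T'\sim\mathrm{Bin}(M,t'),\qquad t'=\frac{(t-q)_+}{1-q}.$$
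The function $\mu(t)=\mathbb E\kappa(T)$ is continuous and monotone, and $\mu(t^*)=m$ for some $t^*$. We claim that some $t$ satisfies, for all $p\in(0,1)$,
$$me^{-2t_0}\le\mu(t)\le m,\qquad \mathbb E(1-p)^{\kappa(T')+1}\ge\mathbb E(1-p)^{\kappa(T)+1}-\epsilon.\tag{B.3}$$

If $\kappa$ is nondecreasing, take $t=t^*$ and use $t'\le t$.

If $\kappa$ is nonincreasing, take $t=\max\{t^*,t_0/M\}$. The bounds on $\mu(t)$ follow from $\mu(t_0/M)\ge\kappa(0)(1-t_0/M)^M\ge me^{-2t_0}$. If $t=1$, then $T=T'$. Otherwise,
$$\mathrm{KL}(T'\,\|\,T)\le\frac{M(t-t')^2}{t(1-t)}\le\frac{4Mq^2}{t}\le2\epsilon^2.$$
Pinsker's inequality completes the proof of (B.3).

**Step 4: The instance.** Write $\mu=\mu(t)$, and define $p$ by $(1-p)^{\mu+1}=\alpha/b+3\epsilon$. Cut $[0,1]$ at $q$ and $t$, and subdivide it into finitely many short intervals. Let $G$ assign their lengths, in order, to points of the homogeneous sequence. Leave $M$ unused points at cumulative mass $t$, and let these form $\mathbf w$.

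Set $\eta=1$ on the first mass $q$, and $\eta=p$ elsewhere. The event $Z$ that no candidate has precision $1$ has probability $b$. Choose the subdivision so fine that a repeated value has probability at most $\epsilon/M$, both unconditionally and given $Z$.

The count below $w_a$ has the law of $T$, and given $Z$ it has the law of $T'$. Thus $\operatorname{size}(C^{\mathbf w})\ge\mu-\epsilon$. By Jensen's inequality and (B.3),
$$\operatorname{miss}(C^{\mathbf w})\ge b\big(\mathbb E(1-p)^{\kappa(T')+1}-\epsilon\big)\ge b\big((1-p)^{\mu+1}-2\epsilon\big)>\alpha.$$
Every valid chain member therefore contains $C^{\mathbf w}$, and $\mathrm{CFC}_\sigma(\alpha)\ge\mu-\epsilon$.

A competitor keeps the best candidate outside $Z$. On $Z$ it keeps
$$J=\left\lceil\frac{(\mu+1)\log(b/\alpha')}{-\log(\alpha/b+3\epsilon)}\right\rceil$$
candidates. Since $\mu\le\sqrt M$, we have $J\le M$ for large $M$. The competitor has miss at most $\alpha'$ and size at most $1+bJ$.

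By (B.3), $\mu\to\infty$ as $M\to\infty$, uniformly over scores. Hence $(\mu-\epsilon)/(1+bJ)>\rho$ once $\epsilon$ is small and $M$ is large. ∎

### B.4 Proof of Theorem 4.4

We first bound the size of a deficit threshold. We then compare its miss with that of the optimal rule through a testing lemma.

**Lemma B.1 (Size).** *For all $\nu\in(0,1)$ and $\lambda\ge0$, the deficit score satisfies*
$$\operatorname{size}(C_\lambda)\le\frac{4\lambda}{\nu}\,e^{\sqrt{2\pi/\nu}}.$$

*Proof.* Removing $U_1$ cannot decrease the deficit, so
$$\operatorname{size}(C_\lambda)\le M\,\mathbb P\big(U_1\le\lambda e^{D_\nu(U_2,\dots,U_M)}\big)\le\lambda\,\mathbb Ee^{D_\nu(U_2,\dots,U_M)}.$$

Let $\Pi=\{\Pi_1<\Pi_2<\cdots\}$ be a unit-rate Poisson process. It has at most $M-1$ points in $[0,M]$ with probability at least $1/4$. Indeed, $M$ is a median of $\mathrm{Poisson}(M)$, and the values $M-1$ and $M$ are equally likely. Since adding points cannot increase the deficit,
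$$\mathbb Ee^{D_\nu(U_2,\dots,U_M)}\le4\,\mathbb Ee^{D_\nu(\Pi\cap[0,M])}.$$

Form $F_n$, as in Appendix A.2, from the exponential spacings $\Delta_i=\Pi_{i+1}-\Pi_i$. Extending $g$ by zero beyond $M$ shows that
$$D_\nu(\Pi\cap[0,M])\le(1-\nu)\Pi_1+\sup_nF_n.$$
The sequence $F_n$ is nondecreasing and independent of $\Pi_1$, and $\mathbb Ee^{(1-\nu)\Pi_1}=1/\nu$. It remains to prove $\mathbb Ee^{F_n}\le e^{\sqrt{2\pi/\nu}}$.

Call a block of length $k$ and sum $x$ *active* if $(1-\nu)x>k$. With $S_k=\Delta_1+\dots+\Delta_k$, define a measure on block means by
$$\mathfrak m(dy)=\sum_{k\ge1}\mathbb E\big[e^{\psi_k(S_k)};\ (\Delta_1,\dots,\Delta_k)\text{ is low and active},\ S_k/k\in dy\big].$$
In (A.2), the active faces come first and the others contribute zero. Sum over the number and lengths of the active faces, and drop all conditions on later spacings. Disjoint blocks are independent, so
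$$\mathbb Ee^{F_n}\le\sum_{t\ge0}\mathfrak m^{\otimes t}\{y_1>\dots>y_t\}\le\sum_{t\ge0}\frac{|\mathfrak m|^t}{t!}=e^{|\mathfrak m|}.$$
By the cycle lemma and the gamma density of $S_k$, the total mass is
$$|\mathfrak m|=\sum_{k\ge1}\frac{k^ke^{-k}}{k!}(1-\nu)^{-k}\int_{k/(1-\nu)}^\infty\frac{e^{-\nu x}}x\,dx.$$
Apply Stirling's inequality, the exponential integral bound, and $e^{-\nu/(1-\nu)}\le1-\nu$. This gives
$$|\mathfrak m|\le\sum_{k\ge1}\frac{\log(1+1/(\nu k))}{\sqrt{2\pi k}}\le\int_0^\infty\frac{\log(1+1/(\nu x))}{\sqrt{2\pi x}}\,dx=\sqrt{2\pi/\nu}.\qquad∎$$

**Lemma B.2 (Testing).** *Let $1\le\Lambda\le M$ and $n\le M$. Under $P$, let $X_1,\dots,X_n$ be i.i.d. in $[0,1]$ with mean at least $e^{-\Lambda/M}$, and put $R=\prod_iX_i$. For $\gamma\in[0,1]$, let $Q_\gamma$ have density $\mathcal L_\gamma=R^\gamma/\mathbb E_PR^\gamma$, with the convention $0^0=0$. Write $Q=Q_1$.*

*Let $B\ge60\Lambda$ and $\beta>0$, and let $\varphi$ be any $[0,1]$-valued variable with $\mathbb E_P\varphi\le\beta$. Then the event $\mathcal D=\{\sup_\gamma\mathcal L_\gamma<1/(B\beta)\}$ satisfies*
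$$(1-2/B)\,Q(\mathcal D)\le\mathbb E_Q(1-\varphi).$$

*Proof.* The case $Q(\mathcal D)=0$ is trivial. If $Q(\mathcal D)\ge1/2$, the claim follows from
$$\mathbb E_Q[\varphi;\mathcal D]=\mathbb E_P[\varphi\mathcal L_1;\mathcal D]\le1/B\le2Q(\mathcal D)/B.$$

Suppose that $0<Q(\mathcal D)<1/2$. The function $r\mapsto\sup_\gamma r^\gamma/\mathbb E_PR^\gamma$ is nondecreasing, and it is continuous on $(0,1]$. Hence $\mathcal D=\{R<r_0\}$ for some $r_0\in(0,1]$ at which this function equals $1/(B\beta)$. Consequently,
$$\phi(\gamma):=\mathbb E_P(R/r_0)^\gamma\ge B\beta\quad\text{for all }\gamma\in[0,1].$$
We show that $P(R\ge r_0)\ge\beta$. The Neyman–Pearson lemma then gives $Q(\mathcal D)\le\mathbb E_Q(1-\varphi)$.

If $Q_0(R\ge r_0)\ge1/2$, then $P(R\ge r_0)\ge\phi(0)/2\ge\beta$. Otherwise, by continuity, $Q_\gamma(R\ge r_0)=1/2$ for some $\gamma\in(0,1)$.

Split the coordinates into at most $2\Lambda$ blocks of size at most $2M/\Lambda$. The product $R'$ over one block has $\mathbb E_P(R')^\gamma\ge e^{-2}$, so
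$$Q_\gamma(R'<x)\le e^2x^\gamma\quad\text{for }x>0.$$
The coordinates remain independent under $Q_\gamma$. Take two independent samples from $Q_\gamma$, and transform the first into the second one block at a time. With probability $1/4$, the product starts at or above $r_0$ and ends below it. In that case it crosses $r_0$ at some step.

At a given step, the current product $R$ has its $Q_\gamma$ law and is independent of the incoming block product $R'$. The new product is at least $RR'$. A crossing at that step therefore has probability at most
$$e^2\,\mathbb E_{Q_\gamma}\big[(r_0/R)^\gamma;R\ge r_0\big]=\frac{e^2P(R\ge r_0)}{\phi(\gamma)}.$$
Summing over the steps gives $P(R\ge r_0)\ge\phi(\gamma)/(8e^2\Lambda)\ge\beta$, since $8e^2<60$. ∎

**Lemma B.3 (Miss).** *Let $\Lambda\ge1$, $B\ge60\Lambda$, $\nu\in(0,1)$, $s>0$, and $\lambda\ge\max\{\Lambda^2,2Bse^{\nu\Lambda}\}$. For every instance and every rule $C$ of size at most $s$, the deficit score satisfies*
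$$\operatorname{miss}(C_\lambda)\le\frac{\operatorname{miss}(C)}{1-2/B}+e^{-\Lambda}.$$

*Proof.* If $M\le\Lambda^2$, then $C_\lambda$ is the full batch. Assume $M>\Lambda^2$. By Proposition 4.1, we may take $C$ to be a prefix rule in the chain of $-\ell$.

Let $\varphi_u(\omega)$ be the probability that $C$ keeps a candidate at $u$ when the other $M-1$ percentiles are $\omega$. Let $P$ be the uniform law of $\omega$. This candidate has
$$\ell=\eta(u)\prod_if_u(\omega_i),\qquad f_u=1-\eta\mathbf 1_{[0,u)}.$$
The value $\ell$ is nonincreasing in $u$, and so is $\varphi_u(\omega)$. Since $\int_0^M\mathbb E_P\varphi_u\,du\le s$, we get $\mathbb E_P\varphi_u\le s/u$.

Let $W$ be the percentile of the first correct candidate, with $W=\infty$ if there is none. Both $C$ and $C_\lambda$ are prefixes. Each misses exactly when $W=\infty$ or it drops the candidate at $W$. Given $W=u$, the other percentiles have the law $Q^u$ with $P$-density proportional to $\prod_if_u(\omega_i)$.

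Since $\mathbb P(W>u)=z(u)^M$, the values $u$ with $z(u)^M<e^{-\Lambda}$ carry $W$-probability at most $e^{-\Lambda}$. Fix any other $u>0$. Lemma B.2 applies with $X_i=f_u(\omega_i)$, $Q=Q^u$ and $\beta=s/u$.

For $\gamma\in[0,1]$, write $\mathbb E_PX_1^\gamma=e^{-y}$, where $0\le y\le\Lambda/M$. The function $g=1-f_u^\gamma$ is nonincreasing and vanishes at $u$. Using it in (4.1) gives
$$\begin{aligned}D_\nu(u,\omega)&\ge\log\mathcal L_\gamma-(M-1)y+(1-\nu)M(1-e^{-y})\\&\ge\log\mathcal L_\gamma-\nu\Lambda-My^2/2\\&\ge\log\mathcal L_\gamma-\nu\Lambda-1/2.\end{aligned}$$
If $C_\lambda$ drops the candidate, then $e^{D_\nu}<u/\lambda$, and so $\sup_\gamma\mathcal L_\gamma<u/(Bs)$. By Lemma B.2, this has $Q^u$-probability at most $\mathbb E_{Q^u}(1-\varphi_u)/(1-2/B)$. Integrating over $W$ proves the lemma. ∎

*Proof of Theorem 4.4.* Take $B=60\Lambda+4/\varepsilon$ and $\lambda=2Bse^{\Lambda^{1/3}}$. Then $\lambda\ge\Lambda^2$, because $e^{\Lambda^{1/3}}\ge\Lambda/6$. Lemmas B.1 and B.3 give the two inequalities.

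For the last assertion, take $s=\mathrm{OPT}((1-\varepsilon)\alpha)$. This is at least $1/2$, since a rule's size is at least its coverage. Finally,
$$\frac{(1-\varepsilon)\alpha}{1-\varepsilon/2}+\frac{\varepsilon\alpha}4\le\alpha.\qquad∎$$

### B.5 Proof of Theorem 4.5

We construct many precision curves, each requiring large sets on a different rare collection of batches. A label-free score must provide large sets on all these collections.

**Step 1: Disjoint collections of counts.** Put $d=\lfloor L^{1/3}/20\rfloor$ and $m=1024d^2$, so that $md\le0.128L$. For $\tau\in\{0,1\}^d$, define the nondecreasing sequence
$$f_{\tau,i}=\frac14+\frac{i-1+\tau_i}{4d}\in\Big[\frac14,\frac12\Big],\qquad i=1,\dots,d.$$
Let $P$ and $Q_\tau$ be the laws of independent Poisson counts $\mathbf n=(n_1,\dots,n_d)$ with means $m$ and $mf_{\tau,i}$, respectively. Then
$$\frac{dQ_\tau}{dP}=e^{H_\tau-Y_\tau},\qquad H_\tau=m\sum_i(1-f_{\tau,i}),\qquad Y_\tau=\sum_in_i\log\frac1{f_{\tau,i}}.$$

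Take a maximal set of words with pairwise Hamming distances greater than $d/4$. By Hoeffding's bound on the volume of a Hamming ball, it has at least $e^{d/8}$ elements.

Estimate each bit by the nearer of the two possible means of $n_i$. Under $Q_\tau$, Chebyshev's inequality bounds each error probability by $32d^2/m=1/32$. By Markov's inequality, with probability at least $1/2$ there are at most $d/8$ errors and $\sum_in_i\le2md$. These events are disjoint for distinct codewords, and on each of them $0\le Y_\tau<3md$.

Each event therefore has a subset $E_\tau$ with $Q_\tau(E_\tau)\ge1/(6md)$ on which $\lfloor Y_\tau\rfloor$ is constant. The quantity $H_\tau$ takes only $d+1$ values. So there is a family $\mathcal T$ of codewords with
$$|\mathcal T|\ge\frac{e^{d/8}}{3md(d+1)},$$
a common value $H_\tau=H$, and a common value $\lfloor Y_\tau\rfloor=y$ on $E_\tau$. For $\tau\in\mathcal T$,
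$$P(E_\tau)\ge\pi_0:=\frac{e^{y-H}}{6md}.$$

**Step 2: The precision curves.** Define $a$ by
$$e^{-a-y-H}=96e^2md\,\alpha.\tag{B.4}$$
Since $y+H\le4md\le0.512L$, we have $0<a\le L$ for small $\alpha$. Choose $p\in(0,3/4]$ so small that $s_0:=e^{-a+y-H}/p\ge2L$.

At the start of $[0,M]$, place bin $0$ of length $a$, followed by bins $1,\dots,d$ of length $m$. Let $\eta_\tau$ equal $1$ on bin $0$, equal $1-f_{\tau,i}^2$ on bin $i$, and equal $p$ afterwards. This curve is nonincreasing. Given the bin counts, all candidates in the bins are wrong with probability $\mathbf 1\{n_0=0\}e^{-2Y_\tau}$.

None of these parameters depends on $M$. As $M\to\infty$, the law of $(n_0,\mathbf n)$ converges in total variation to $\mathrm{Poisson}(a)\otimes P$. The sets $E_\tau$ are finite. So for large $M$, each $\mathbf n$ in their union occurs together with $n_0=0$ with probability at least $\frac12e^{-a}P(\mathbf n)$.

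**Step 3: A rule valid for every curve is large.** Suppose that one rule $C$ has miss at most $\alpha$ under every $\eta_\tau$, $\tau\in\mathcal T$. Let
$$\mathcal B=\big\{\mathbf n:\mathbb E[\,|C|\mid n_0=0,\mathbf n\,]\ge1/(2p)\big\}.$$
Given $n_0=0$ and $\mathbf n\in E_\tau\setminus\mathcal B$, the miss under $\eta_\tau$ is at least $\frac12e^{-2y-2}$. By (B.4),
$$\alpha\ge\tfrac14e^{-a-2y-2}P(E_\tau\setminus\mathcal B)=4\alpha\,P(E_\tau\setminus\mathcal B)/\pi_0.$$
Thus $P(E_\tau\cap\mathcal B)\ge\pi_0/2$. Since the $E_\tau$ are disjoint,
$$\operatorname{size}(C)\ge\frac{|\mathcal T|e^{-a}\pi_0}{8p}=\frac{|\mathcal T|s_0}{48md}.\tag{B.5}$$

A label-free score has the same chain under all these curves. Choose a valid chain member for each $\tau$. The largest of them is valid for every $\tau$. Hence (B.5) also bounds $\mathrm{CFC}_\sigma(\alpha)$ from below for at least one $\tau$.

**Step 4: A rule that knows the curve is small.** Given $\tau$, keep all candidates in the bins. If $n_0=0$ and $Y_\tau\le y+d/16$, also keep $J=\lceil2L/p\rceil$ other candidates. On this event the bin counts are bounded, so enough candidates exist for large $M$.

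Changing measure to $Q_\tau$ gives
$$P(Y_\tau\le y+d/16)\le e^{y+d/16-H},\qquad \mathbb E_P\big[e^{-2Y_\tau};Y_\tau>y+d/16\big]\le e^{-H-y-d/16}.$$
As $M\to\infty$, the size of this rule therefore has limit at most
$$a+md+Je^{-a+y+d/16-H}\le4Le^{d/16}s_0.$$
Its miss has limit at most
$$(1-p)^J+e^{-a-H-y-d/16}\le\alpha^2+96e^2md\,e^{-d/16}\alpha.$$

For large $M$, both bounds hold up to a factor of two. Up to factors polynomial in $L$, this rule has miss at most $\alpha e^{-d/16}$ and is smaller than (B.5) by a factor of at least $e^{d/16}$. Since $d/16\sim L^{1/3}/320$, the theorem holds with $c=1/400$. ∎

### B.6 Proof of Theorem 4.6

**Step 1: Estimated percentiles.** We have $\widehat U_j=\chi(U_j)$, where $n\chi(u)$ counts the unlabeled percentiles that are at most $u$. For each integer $1\le k\le M$, Bernstein's inequality gives
$$\mathbb P\big(|\chi(k)-k|>\nu k/2+1\big)\le2\exp\big(-n\nu(\nu k/2+1)/6\big).$$
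The sum over $k$ is at most $24e^{-n\nu/6}/(n\nu^2)$, which is at most $\delta/3$ for large $c_0$. Outside these events, monotonicity of $\chi$ gives
$$|\chi(u)-u|\le\nu u/2+3\quad\text{for all }u\in[0,M].$$
Condition on such an unlabeled sample. The weights $p_{i-1}-p_i$ in (A.1) are nonnegative and sum to one, so
$$D_{3\nu/2}(\mathbf U)-3\le D_\nu(\widehat{\mathbf U})\le D_{\nu/2}(\mathbf U)+3.$$
Here $3\nu/2<1$, since $\Lambda\ge\log16$.

**Step 2: A valid threshold with small sets.** Assumption (3) implies $s\ge1/2$. Put $\lambda_1=120\Lambda se^{3\nu\Lambda/2}$ and $\lambda_2=5e^3\lambda_1$, and let $\widehat C_\lambda$ be the set obtained from the estimated score. Step 1 gives
$$\{j:U_j\le\lambda_1e^{D_{3\nu/2}(\mathbf U)}\}\subseteq\widehat C_{\lambda_2}\subseteq\{j:U_j\le8e^3\lambda_2e^{D_{\nu/2}(\mathbf U)}\}.$$

Because $G$ is shared, the rule in Assumption (3) has size $s$ at every prompt. Apply Lemma B.3 with $B=60\Lambda$ at each prompt, and average. The left set has group-average miss at most
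$$\frac{\alpha/2}{1-2/B}+\frac\alpha8\le0.8\alpha.$$
By Lemma B.1, the right set has size
$$O\big(\Lambda^{5/3}e^{(3/2+\sqrt{4\pi})\Lambda^{1/3}}\big)\,s\le c_0e^{6\Lambda^{1/3}}s.$$

**Step 3: Calibration.** Let $S$ be the success score of a fresh batch, and let $\widehat\lambda$ be the calibrated threshold. Step 2 gives $\mathbb P(S>\lambda_2)\le0.8\alpha$. Put $\lambda_3=\min\{\lambda:\mathbb P(S>\lambda)\le\alpha\}$, so that $\mathbb P(S\ge\lambda_3)\ge\alpha$.

If $\widehat\lambda>\lambda_2$, then more than $0.9\alpha N-2$ calibration scores exceed $\lambda_2$. If $\widehat\lambda<\lambda_3$, then at most $0.9\alpha N$ calibration scores are at least $\lambda_3$. By Chernoff's bounds, each event has probability at most $\delta/3$ for large $c_0$.

Otherwise $\lambda_3\le\widehat\lambda\le\lambda_2<\infty$. The lower bound on $\widehat\lambda$ gives the coverage claim, and the upper bound gives the size claim. ∎
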